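# A TWO-FUNCTION MINIMAX THEOREM WITHOUT CONCAVITY AND THE NUMBER OF GLOBAL MINIMA

Claude

*Autonomous unpublished manuscript*

Let $f$ be an upper semicontinuous function on the product of a metrizable absolute neighbourhood retract $X$ and a metric space $Y$. We determine the infimum of $\sup_Y\inf_X g$ over the functions $g\ge f$ that satisfy standard semicontinuity and compactness conditions and have at most $k$ global minima in $X$ for each parameter. We also prove a cup-length criterion for $k+1$ global minima. As an application, the number of minimizers that the topology of a closed connected manifold forces on two-point variational problems, with intermediate costs allowed, is exactly its distributional topological complexity plus one. Finally, we classify up to homotopy the closed connected Riemannian manifolds with at most two minimizing geodesics between any two points.

*AMS 2020 Subject Classification:* 49J35; 90C47; 55M30; 53C22

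*Keywords:* minimax, global minimum points, approximate selections, distributional category, minimizing geodesics

## 1. Introduction and statement of the main results

Given non-empty sets $X,Y$ and a function $\varphi:X\times Y\to(-\infty,+\infty]$, write

$$\varphi_*=\sup_{y\in Y}\inf_{x\in X}\varphi(x,y),\qquad \varphi^*=\inf_{x\in X}\sup_{y\in Y}\varphi(x,y).$$

One always has $\varphi_*\le\varphi^*$. A two-function minimax theorem gives conditions on a pair $f\le g$ under which

$$f^*\le g_*. \tag{1}$$

We refer to [21] for the classical results. Our starting point is the following theorem of Naselli ([15], Th. 1.4).

**Theorem 1.1.** *Let $X$ be a topological space, $Y$ a real interval and $f\le g$ two real functions on $X\times Y$ such that:*

*a) each $f(\cdot,y)$ is lower semicontinuous with compact sublevel sets, and each $f(x,\cdot)$ is quasi-concave;*

*b) $g$ is lower semicontinuous, and each $g(x,\cdot)$ is continuous;*

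*c) each $g(\cdot,y)$ has exactly one global minimum point.*

*Then $f$ and $g$ satisfy (1).*

The case $f=g$ is due to Ricceri ([16]), who later allowed $Y$ to be any convex set ([17]). These results are mostly used in reverse: if $g_*<f^*$, then some $g(\cdot,y)$ has two global minima. This is one of the few general methods for finding multiple global minima of integral functionals (see [18]). However, it requires concavity, and it stops at two minima. For nearest points in smooth Banach spaces, a convexity criterion giving more than two was found by Shklyaev ([20]).

In Theorem 1.1, concavity and uniqueness concern different functions, so one can fix $f$ and let $g$ vary. This suggests a general question. *Given $f$ and $k$, how small can $g_*$ be if $g\ge f$ and no function $g(\cdot,y)$ has more than $k$ global minima?* We answer it without any convex structure.

For a metric space $X$, let $P_k(X)$ be the set of probability measures supported on at most $k$ points of $X$, with the topology of weak convergence. Put

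$$f^{[k]}=\inf_{\mu}\ \sup_{y\in Y}\ \max_{x\in\operatorname{supp}\mu_y}f(x,y),$$

where $\mu$ runs over all continuous maps $y\mapsto\mu_y$ from $Y$ to $P_k(X)$. Clearly

$$f_*\le\dots\le f^{[2]}\le f^{[1]}\le f^*.$$

For $g:X\times Y\to(-\infty,+\infty]$, let $m_g(y)=\inf_X g(\cdot,y)$, and let $M_g(y)$ be the set of global minimum points of $g(\cdot,y)$. The abbreviation ANR stands for metrizable absolute neighbourhood retract. Manifolds and convex subsets of normed spaces are examples. Our main result is the following.

**Theorem 1.2.** *Let $X$ be an ANR, $Y$ a metric space, $f:X\times Y\to\mathbb R$ an upper semicontinuous function and $k\ge1$ an integer. Let $g:X\times Y\to(-\infty,+\infty]$ satisfy the following conditions:*

*H1) $f\le g$;*

*H2) $g$ is lower semicontinuous;*

*H3) $m_g$ is real-valued and upper semicontinuous;*

*H4) if $\{y_n\}$ converges and $g(x_n,y_n)-m_g(y_n)\to0$, then $\{x_n\}$ has a cluster point;*

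*H5) for every $y\in Y$, the set $M_g(y)$ has at most $k$ points.*

*Then $f^{[k]}\le g_*$. Conversely, for every real $r>f^{[k]}$ there is a continuous real function $g$ satisfying H1)–H5) with $g_*=r$. Hence*

$$f^{[k]}=\inf\{g_*: g\text{ satisfies H1)–H5)}\}. \tag{2}$$

Thus, under H1)–H4), the inequality $g_*<f^{[k]}$ forces $k+1$ global minima for some parameter, and no larger threshold does so.

Conditions H2)–H4) hold in the situation of Theorem 1.1. The value $+\infty$ is allowed in order to cover constraints, as well as functionals on a Sobolev space regarded as functionals on $L^2$. If $Y$ is a compact convex set and $f$ is continuous and quasi-concave in $y$, then Ky Fan's inequality ([9]) gives $f^{[1]}=f^*$. So in that case, for $k=1$, the conclusion is (1).

The next theorem gives a criterion that can be checked by a computation, with no regularity assumption on $f$. Cohomology means sheaf cohomology. The coefficients may depend on the class, so relative classes and local systems are included.

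**Theorem 1.3.** *Let $X$ be a Hausdorff space, $Y$ a metric space and $f:X\times Y\to\mathbb R$ any function. Let $g$ satisfy H1)–H4), let $r\ge g_*$ be real, and let $\pi:\{f\le r\}\to Y$ be the projection. Let $K$ be a field in which $k!\neq0$. Suppose that $w,u_1,\dots,u_k$ are homogeneous cohomology classes of $Y$, with coefficients in sheaves of $K$-vector spaces, such that*

$$\pi^*u_1=\dots=\pi^*u_k=0,\qquad w\smile u_1\smile\dots\smile u_k\ne0.$$

*Then the set of all $y$ for which $g(\cdot,y)$ has at least $k+1$ global minima is non-empty and has covering dimension at least $\deg w$.*

Here is an example. Let $X$ be the unit sphere of $\mathbb C^{n+1}$, let $Y=\mathbb CP^n$, and let $f(x,y)=-\|Q_yx\|$, where $Q_y$ is the orthogonal projection onto the line $y$. Then $f_*=-1$ and $f^*=0$. The tautological line bundle pulls back to a trivial bundle on $\{f<0\}$, and its rational Chern class has non-zero $n$-th power. By Theorem 1.3, inequality (1) holds for every $g$ satisfying H1)–H5) with $k=n$. It can fail for $k=n+1$. Indeed, if $e_0,\dots,e_n$ is an orthonormal basis, the measures

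$$\mu_y=\sum_{Q_ye_j\ne0}\|Q_ye_j\|^2\,\delta_{Q_ye_j/\|Q_ye_j\|}$$

show that $f^{[n+1]}=-1$.

In the real analogue one already has $f^{[2]}=-1$, since a real line contains just two unit vectors. Yet the first Stiefel–Whitney class has non-zero $n$-th power. So the restriction on $K$ cannot be dropped.

We now turn to variational problems. Let $M$ be a compact connected ANR and let $\mathcal P=C([0,1],M)$, with the uniform metric. We call $J:\mathcal P\to(-\infty,+\infty]$ an *action* if its sublevel sets are compact and the function

$$c(p,q)=\inf\{J(\gamma):\gamma(0)=p,\ \gamma(1)=q\}$$

is real-valued and upper semicontinuous. The paths attaining this infimum are the *minimizers* from $p$ to $q$. Examples are the integral of a Tonelli Lagrangian on a closed manifold and the energy of any geodesic metric inducing the topology of $M$.

Dranishnikov and Jauhari ([8]) introduced two homotopy invariants for the study of motion planning; Knudsen and Weinberger ([13]) independently introduced close variants. The *distributional topological complexity* $\operatorname{dTC}(M)$ is the least $m$ for which there is a continuous map $M\times M\to P_{m+1}(\mathcal P)$ sending each $(p,q)$ to a measure supported on paths from $p$ to $q$. The *distributional category* $\operatorname{dcat}(M)$ is defined in the same way with $p$ fixed. Theorem 1.2 gives these invariants a variational meaning.

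**Theorem 1.4.** *Let $J$ be an action on a compact connected ANR $M$. Then:*

*i) every $p\in M$ is joined to some $q\in M$ by at least $\operatorname{dcat}(M)+1$ minimizers;*

*ii) some pair of points is joined by at least $\operatorname{dTC}(M)+1$ minimizers.*

*If $M$ is a closed Riemannian manifold, both numbers are optimal. Each of them (the first for any given $p$) is the maximal number of minimizers for some action*

$$J(\gamma)=\int_0^1|\gamma'|^2\,dt+V\big(\gamma(0),\gamma(1/N),\dots,\gamma(1)\big) \tag{3}$$

*with $N\ge1$ and $V:M^{N+1}\to\mathbb R$ continuous.*

Horja ([11]) proved that on a closed $n$-manifold of non-positive curvature, $n\ge2$, every point is joined to some other point by $n+1$ minimizing geodesics. In negative curvature he found pairs joined by $2n+1$. His proofs use the convexity of the distance, and they also locate the points.

Now $\operatorname{dcat}(M)=n$ for closed aspherical $n$-manifolds ([13], see also [6]), and $\operatorname{dTC}(M)=2n$ if $M$ admits a negatively curved metric ([5], [7]). So, on these manifolds, Horja's counts hold for *every* metric, and indeed for every action.

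Theorem 1.4 also applies to simply connected manifolds. By [8], the two numbers for $\mathbb CP^n$ are $n+1$ and $2n+1$. Also $\operatorname{dTC}(S^{2n})=2$, so every geodesic metric on an even-dimensional sphere has a pair of points joined by three shortest paths. For smooth metrics, we determine the homotopy types on which a third minimizer can be avoided.

**Theorem 1.5.** *Let $M$ be a closed connected Riemannian manifold of dimension $n\ge2$.*

*i) If some $p\in M$ is joined to each point by at most two minimizing geodesics, then $M$ is homotopy equivalent to $\mathbb RP^n$ or to $S^n$.*

*ii) If every $p\in M$ has this property, then $M$ is homotopy equivalent to $\mathbb RP^n$, or to $S^n$ with $n$ odd.*

*iii) Every real projective space and every odd-dimensional sphere carries a Riemannian metric as in ii).*

The main step in the proof of Theorem 1.2 is Lemma 2.2. It is a counterpart, for multifunctions with at most $k$ values, of Cellina's approximate selection theorem for convex-valued ones ([3]). Its averaging step is of the kind used in mean shift clustering ([10]). The proof of Theorem 1.3 uses a resolution attached to a finite-to-one map, an idea that goes back to Zarelua ([22]). Rational cup-length bounds for the distributional invariants of fibrations were obtained in [8] and [4].

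We shall use the following standard facts.

F1) An ANR embeds as a closed subset of a normed space, where it is a retract of an open set. Its path space is again an ANR (see [12]).

F2) If a cohomology class of a metric space vanishes on a subspace, then it vanishes on an open neighbourhood of that subspace. The cohomology of a metric space is zero in degrees above its covering dimension ([2], Ch. II, §§10 and 16).

**Remark 1.6.** Naselli asks in [15] whether Theorem 1.1 holds for arbitrary convex sets $Y$. It does, by the short argument in Remark 2.4. We do not know for which manifolds the bounds of Theorem 1.4 are attained by the energy of a Riemannian metric, that is, with $V=0$ in (3).

## 2. Proof of Theorem 1.2

The first lemma adapts the continuity argument of [15].

**Lemma 2.1.** *Let $X$ be a topological space, $Y$ a metric space, and let $g$ satisfy H2)–H4). Then the multifunction $M_g$ is upper semicontinuous and has non-empty values.*

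*Proof.* Suppose that $y_n\to y$ and $g(x_n,y_n)-m_g(y_n)\to0$. By H4), $\{x_n\}$ has a cluster point $x$. By H2) and H3),

$$g(x,y)\le\limsup_n g(x_n,y_n)\le m_g(y),$$

so $x\in M_g(y)$. Taking $y_n=y$ shows that $M_g(y)\neq\emptyset$.

If upper semicontinuity failed at $y$, there would be an open set $U\supseteq M_g(y)$ and points $y_n\to y$, $x_n\in M_g(y_n)\setminus U$. The cluster point $x$ would then lie in $M_g(y)\setminus U$, which is empty. ∎

The points of $M_g(y)$ may merge, split or disappear as $y$ varies. The next lemma replaces them by continuously moving weighted points, still at most $k$ in number.

**Lemma 2.2.** *Let $E$ be a normed space, $Y$ a metric space and $\Phi$ an upper semicontinuous multifunction from $Y$ to $E$ whose values are non-empty and have at most $k$ points. Let $W\subseteq E\times Y$ be an open set containing $\Phi(y)\times\{y\}$ for all $y$.*

*Then there are a locally finite partition of unity $\{\varphi_i\}$ on $Y$ and continuous maps $\xi_i:\{\varphi_i>0\}\to E$ such that $(\xi_i(y),y)\in W$ whenever $\varphi_i(y)>0$, and each set $\{\xi_i(y):\varphi_i(y)>0\}$ has at most $k$ points.*

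*Proof.* Put $N=k(k-1)/2+1$ and give $E\times Y$ the maximum metric. Let $\rho(y)$ be the smaller of $1$ and the distance from $\Phi(y)\times\{y\}$ to the complement of $W$. The function $\rho$ is positive and lower semicontinuous. Hence a partition of unity gives a continuous $\varepsilon:Y\to(0,+\infty)$ with $10^{N+1}\varepsilon<\rho$.

Each $z\in Y$ has an open neighbourhood $V_z\subseteq B(z,\rho(z))$ such that, for all $y\in V_z$,

$$\varepsilon(z)/2<\varepsilon(y)<2\varepsilon(z),\qquad \Phi(y)\subseteq B\big(\Phi(z),\varepsilon(z)/2\big). \tag{4}$$

Since $Y$ is metric, it has a locally finite cover by non-empty open sets $U_i$ such that, for each $y$, the union of the $U_i$ containing $y$ lies in some $V_z$. Let $\{\varphi_i\}$ be a partition of unity subordinate to this cover. Choose $y_i\in U_i$, and let $\xi_i^0$ be a constant map with value in $\Phi(y_i)$.

We now average at increasing scales $s_j(y)=10^j\varepsilon(y)$. Fix a continuous $\chi:[0,+\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,+\infty)$. For $j=1,\dots,N$, define on $\{\varphi_i>0\}$

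$$\xi_i^j=\frac{\sum_l w_{il}^j\,\xi_l^{j-1}}{\sum_l w_{il}^j},\qquad w_{il}^j=\varphi_l\,\chi\!\left(\frac{\|\xi_l^{j-1}-\xi_i^{j-1}\|}{s_j}\right). \tag{5}$$

At each $y$, the sums run over the indices $l$ with $\varphi_l(y)>0$. The denominator is at least $\varphi_i$. The functions $w^j_{il}$ and $w^j_{il}(\xi_l^{j-1}-\xi_i^{j-1})$ are bounded in norm by $\varphi_l$ and $2s_j\varphi_l$ respectively, so they extend continuously by zero to the points where $\varphi_l=0$. By induction, $\xi_i^j$ is continuous and

$$\|\xi_i^j-\xi_i^{j-1}\|\le2s_j.$$

We claim that the maps $\xi_i=\xi_i^N$ have the required properties. Fix $y$, evaluate all functions at $y$, and consider only indices with $\varphi_i(y)>0$. Some $V_z$ contains $y$ and all the corresponding $y_i$. By (4), there are points $a_i\in\Phi(z)$ with $\|\xi_i^0-a_i\|<\varepsilon(y)$. Therefore, for $j=1,\dots,N+1$,

$$\|\xi_i^{j-1}-a_i\|<\varepsilon(y)+2(s_1+\dots+s_{j-1})<s_j/4. \tag{6}$$

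For $j=N+1$ this gives $\|\xi_i-a_i\|<\rho(z)$. Since $y\in B(z,\rho(z))$, we get $(\xi_i(y),y)\in W$.

The $N$ intervals $(s_j/2,3s_j]$, $1\le j\le N$, are pairwise disjoint, and there are fewer than $N$ positive distances between points of $\Phi(z)$. Choose $j$ such that the $j$-th interval contains none of these distances. By (6),

$$w_{il}^j=\begin{cases}\varphi_l&\text{if }\|a_i-a_l\|\le s_j/2,\\ 0&\text{otherwise.}\end{cases}$$

Consequently $\xi_i^j$ depends on $i$ only through $a_i$, and so it takes at most $k$ values. By (5), points that coincide at one step also coincide at all later steps. ∎

**Lemma 2.3.** *Let $X,Y$ be metric spaces and let $\mu:Y\to P_k(X)$ be continuous. Then*

$$\Phi_\mu(y)=\{x\in X:\mu_y(\{x\})\ge1/k\}$$

*defines an upper semicontinuous multifunction whose values are non-empty and have at most $k$ points.*

*Proof.* Only upper semicontinuity needs proof. Fix $y$, and take $\eta>0$ so small that the closed $\eta$-balls centred at the atoms of $\mu_y$ are disjoint. The complement of $B(\Phi_\mu(y),\eta)$ is covered by finitely many closed sets of $\mu_y$-measure less than $1/k$. These are the closed $\eta$-balls centred at the other atoms, and the complement of $B(\operatorname{supp}\mu_y,\eta)$.

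For a closed set $C$, the function $z\mapsto\mu_z(C)$ is upper semicontinuous. So, for $z$ near $y$, none of these sets meets $\Phi_\mu(z)$. ∎

We can now prove the theorem. Let $g$ satisfy H1)–H5). We may assume $g_*<+\infty$; fix a real $r>g_*$. By F1), we regard $X$ as a subset of a normed space $E$, with a retraction $R:O\to X$ defined on an open set. The set

$$W=\{(e,y)\in O\times Y:f(R(e),y)<r\}$$

is open, and by H1) it contains $M_g(y)\times\{y\}$ for all $y$. By Lemma 2.1 and H5), Lemma 2.2 applies to $\Phi=M_g$. Put

$$\mu_y=\sum_i\varphi_i(y)\,\delta_{R(\xi_i(y))}\in P_k(X). \tag{7}$$

For every bounded continuous $h:X\to\mathbb R$, each function $\varphi_i\,(h\circ R\circ\xi_i)$ extends continuously by zero. Hence $\mu$ is continuous. Since $f(\cdot,y)<r$ on $\operatorname{supp}\mu_y$, we obtain $f^{[k]}\le r$. Thus $f^{[k]}\le g_*$.

Conversely, let $r>f^{[k]}$. Choose a continuous $\mu:Y\to P_k(X)$ with $f(\cdot,y)<r$ on $\operatorname{supp}\mu_y$ for all $y$. By Lemma 2.3, the set

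$$S=\{(x,y):x\in\Phi_\mu(y)\}$$

is closed.

Each point of $S$ has a neighbourhood on which $f$ is bounded above by $r$. Each other point has a neighbourhood disjoint from $S$ on which $f$ is bounded above by some constant not less than $r$. Gluing these constants with a partition of unity, we obtain a continuous function $G\ge\max\{f,r\}$ with $G=r$ on $S$. Define

$$g=G+\operatorname{dist}(\cdot,S).$$

Then $g$ is continuous, $g\ge f$, $m_g\equiv r$ and $M_g=\Phi_\mu$.

It remains to check H4). If $y_n\to y$ and $g(x_n,y_n)\to r$, then $\operatorname{dist}((x_n,y_n),S)\to0$. The upper semicontinuity of $\Phi_\mu$ gives $\operatorname{dist}(x_n,\Phi_\mu(y))\to0$. As $\Phi_\mu(y)$ is finite, $\{x_n\}$ has a cluster point. This completes the proof. ∎

**Remark 2.4.** Theorem 1.1 remains true when $Y$ is a non-empty convex subset of a real topological vector space. To see this, assume $g_*<+\infty$ and take $y_0,\dots,y_m\in Y$. Pull $f$ and $g$ back to the standard simplex $\Delta$ by the map $t\mapsto\sum_i t_iy_i$. By quasi-concavity, for all $t\in\Delta$ and $r\in\mathbb R$,

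$$\{g(\cdot,t)\le r\}\subseteq\bigcup_i\{f(\cdot,y_i)\le r\},$$

and the right-hand side is compact. So H2)–H4) hold. By Lemma 2.1, the minimum point $x_t$ of $g(\cdot,t)$ depends continuously on $t$.

The function $(t,s)\mapsto f(x_t,s)$ is lower semicontinuous in $t$, quasi-concave in $s$, and at most $g_*$ on the diagonal. Under these conditions, Ky Fan's inequality ([9]) provides $t\in\Delta$ with $f(x_t,s)\le g_*$ for all $s\in\Delta$. Hence the closed compact sets $\{f(\cdot,y)\le g_*\}$, $y\in Y$, have the finite intersection property, and (1) follows.

## 3. Proof of Theorem 1.3

Let $Y_0$ be the set of all $y$ such that $M_g(y)$ has at most $k$ points. We claim that

$$(u_1\smile\dots\smile u_k)|_{Y_0}=0. \tag{8}$$

Put $S=\{(x,y):y\in Y_0,\ x\in M_g(y)\}$, and let $p:S\to Y_0$ be the projection. Since $S\subseteq\{f\le r\}$, we have $p^*u_i=0$ for each $i$. Here we keep the notation $u_i$ for the restriction to $Y_0$.

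By Lemma 2.1, $p$ is onto, and the sets $p^{-1}(U)$, with $U$ a neighbourhood of $y$, form a neighbourhood base of the finite set $p^{-1}(y)$. Since $S$ is Hausdorff, every sheaf $\mathcal G$ on $S$ satisfies

$$(p_*\mathcal G)_y=\bigoplus_{s\in p^{-1}(y)}\mathcal G_s.$$

So $p_*$ is exact and $H^*(S;\mathcal G)=H^*(Y_0;p_*\mathcal G)$.

Consider the sheaf of $K$-algebras $\mathcal A=p_*K$, with unit $e\in H^0(Y_0;\mathcal A)$. For any sheaf $\mathcal F$ of $K$-vector spaces on $Y_0$, the natural map $\mathcal F\otimes\mathcal A\to p_*p^*\mathcal F$ is an isomorphism on stalks. Under these identifications, $p^*$ is the cup product with $e$. Thus $u_i\smile e=0$.

If $c$ is a class with coefficients in a sheaf of $\mathcal A$-modules, then $u_i\smile c$ is the image of $u_i\smile e\smile c$ under the module multiplication, so it is zero. For $1\le j\le k$, since $j!\ne0$ in $K$, the exterior power $\Lambda^j\mathcal A$ over $K$ is a $K$-linear direct summand of $\mathcal A^{\otimes j}$. The latter is an $\mathcal A$-module through its first factor. Therefore, for every $\mathcal F$,

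$$u_i\smile c=0\qquad\text{for all }c\in H^*(Y_0;\mathcal F\otimes\Lambda^j\mathcal A),\quad 1\le j\le k. \tag{9}$$

Let $\mathcal Z^j$ be the kernel of the map $\Lambda^j\mathcal A\to\Lambda^{j+1}\mathcal A$ given by exterior multiplication by $e$. The stalks of $\mathcal A$ have dimension at most $k$, and $e$ is non-zero in each of them. Hence $\mathcal Z^1\cong K$, $\mathcal Z^{k+1}=0$, and the sequences

$$0\to\mathcal Z^j\to\Lambda^j\mathcal A\to\mathcal Z^{j+1}\to0 \tag{10}$$

are exact. They stay exact after tensoring with any $\mathcal F$.

We show by descending induction on $j$ that, for every $\mathcal F$,

$$u_k\smile\dots\smile u_j\smile c=0\qquad\text{for all }c\in H^*(Y_0;\mathcal F\otimes\mathcal Z^j).$$

For $j=k+1$ this says $c=0$, which is true. Let $j\le k$. By (9), $u_j\smile c$ becomes zero under the inclusion $\mathcal Z^j\to\Lambda^j\mathcal A$. So $u_j\smile c=\partial c'$, where $\partial$ is the connecting map of (10) tensored with the appropriate coefficient sheaf. By the induction hypothesis,

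$$u_k\smile\dots\smile u_j\smile c=\pm\,\partial(u_k\smile\dots\smile u_{j+1}\smile c')=0.$$

Taking $j=1$ and $c=1$ proves (8).

Now suppose that $w$ vanishes on $Y\setminus Y_0$. By F2) and (8), $Y$ is the union of two open sets, with $w$ vanishing on the first and $u_1\smile\dots\smile u_k$ on the second. Then the product of these two classes is zero, against the hypothesis. So $w|_{Y\setminus Y_0}\ne0$. In particular $Y\setminus Y_0$ is non-empty, and by F2) its dimension is at least $\deg w$. ∎

## 4. Proof of Theorem 1.4

Let $Y=\{p\}\times M$ in case i), and $Y=M\times M$ in case ii). Suppose that each pair in $Y$ is joined by at most $k$ minimizers. Take $X=\mathcal P$, which is an ANR by F1). For $y=(p,q)\in Y$, put

$$f(\gamma,y)=d(\gamma(0),p)+d(\gamma(1),q),$$

$$g(\gamma,y)=\begin{cases}J(\gamma)-c(p,q)&\text{if }f(\gamma,y)=0,\\+\infty&\text{otherwise.}\end{cases}$$

Then $f\le g$, the function $g$ is lower semicontinuous, and $m_g\equiv0$. Condition H4) holds because $c$ is bounded above and $J$ has compact sublevel sets. So H1)–H5) are satisfied, with $g_*=0$.

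By F1) and compactness, there is $\eta>0$ such that any two points $a,b\in M$ with $d(a,b)<\eta$ are joined by a path $\lambda(a,b)$ depending continuously on $(a,b)$. Apply the first part of Theorem 1.2, in the form (7), with $r=\eta$. We get measures

$$\sum_i\varphi_i(y)\,\delta_{\gamma_i(y)}\in P_k(\mathcal P),$$

where $\gamma_i$ is continuous on $\{\varphi_i>0\}$ and $f(\gamma_i(y),y)<\eta$.

Replace each path $\gamma=\gamma_i(y)$ by the concatenation of $\lambda(p,\gamma(0))$, $\gamma$ and $\lambda(\gamma(1),q)$. This gives a continuous map $Y\to P_k(\mathcal P)$ whose value at $(p,q)$ is supported on paths from $p$ to $q$. So $\operatorname{dcat}(M)\le k-1$ in the first case, and $\operatorname{dTC}(M)\le k-1$ in the second. This proves i) and ii).

Now let $M$ be a closed Riemannian manifold. Let $k$ be $\operatorname{dcat}(M)+1$ or $\operatorname{dTC}(M)+1$ according to the case, and let $\mu:Y\to P_k(\mathcal P)$ be a map as in the definition of the invariant. By Lemma 2.3, the set $\Gamma=\bigcup_{y\in Y}\Phi_\mu(y)$ is compact. For each pair in $Y$, it contains at least one and at most $k$ paths with those endpoints.

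By equicontinuity, there is $N$ such that $d(\gamma((i-1)/N),\gamma(i/N))$ is less than the injectivity radius for all $\gamma\in\Gamma$ and $1\le i\le N$. Let $Z\subseteq M^{N+1}$ be the compact set of tuples $(\gamma(0),\gamma(1/N),\dots,\gamma(1))$ with $\gamma\in\Gamma$. Define

$$V(z)=\operatorname{dist}(z,Z)-N\sum_{i=1}^N d(z_{i-1},z_i)^2.$$

Let $J$ be given by (3), with $J=+\infty$ on paths not of class $H^1$. Its sublevel sets are compact, by the Ascoli–Arzelà theorem and the lower semicontinuity of the energy.

Among paths with $\gamma(i/N)=z_i$ for all $i$, the minimum of $J$ is $\operatorname{dist}(z,Z)$. For $z\in Z$ it is attained by exactly one path, the broken minimizing geodesic. Hence

$$c(p,q)=\min\{\operatorname{dist}(z,Z):z_0=p,\ z_N=q\}$$

is continuous, and $J$ is an action. For $(p,q)\in Y$ this minimum is zero, and the minimizers correspond bijectively to the points of $Z$ with endpoints $p,q$. There are at most $k$ of these. ∎

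## 5. Proof of Theorem 1.5

*Proof of i).* Let $D$ be the closed unit ball of $T_pM$ and $\Sigma$ its boundary. Let $\tau:\Sigma\to(0,+\infty)$ be the cut time, which is continuous. The map

$$tv\mapsto\exp_p(t\tau(v)v),\qquad v\in\Sigma,\ 0\le t\le1,$$

sends $D$ continuously onto $M$. It identifies two distinct points exactly when both lie in $\Sigma$ and have the same cut point $\kappa(v)=\exp_p(\tau(v)v)$.

By hypothesis, the fibres of $\kappa$ have at most two points. So there is an involution $\sigma$ of $\Sigma$ whose orbits are these fibres. We first show that $\sigma$ is continuous.

If $\sigma(a)=a$ and $v_j\to a$, then every cluster point of $\{\sigma(v_j)\}$ lies in $\kappa^{-1}(\kappa(a))=\{a\}$. So $\sigma$ is continuous at $a$.

Suppose instead that $b=\sigma(a)\ne a$, and let $q=\kappa(a)$. The two minimizing geodesics reach $q$ with distinct unit velocities $\alpha$ and $\beta$. Choose coordinates $(z,t)\in\mathbb R^{n-1}\times\mathbb R$ centred at $q$, with $\partial_t=\alpha-\beta$ at $q$. Then

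$$\langle\alpha,\partial_t\rangle>0>\langle\beta,\partial_t\rangle.$$

Take small disjoint closed neighbourhoods $A$ of $a$ and $B$ of $b$ in $\Sigma$, and then a small coordinate box around $q$. By compactness, every minimizing geodesic from $p$ to the box starts in $A$ or in $B$; we say that it has type $A$ or type $B$. The scalar product of its final velocity with $\partial_t$ is positive for type $A$ and negative for type $B$. The points reached by a given type form a closed subset of the box.

Fix $z$ and put $h(t)=d(p,(z,t))$. If $(z,t)$ is reached by type $A$, the first variation formula gives $h(s)<h(t)$ for $s<t$ close to $t$. For type $B$, the same holds for $s>t$ close to $t$. It follows that

$$\text{if $(z,t_1)$ is reached by type $B$ and $(z,t_2)$ by type $A$, then } t_1\ge t_2. \tag{11}$$

Indeed, if $t_1<t_2$, the minimum of $h$ on $[t_1,t_2]$ could be attained neither at an endpoint nor at an interior point.

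The point $q=(0,0)$ is reached by both types. By (11), for a small fixed $\eta>0$, the point $(0,-\eta)$ is reached only by type $A$, and $(0,\eta)$ only by type $B$. The same then holds for $(z,-\eta)$ and $(z,\eta)$ when $z$ is near $0$. By connectedness, some point $(z,t(z))$ with $|t(z)|<\eta$ is reached by both types, and by (11) it is unique.

By hypothesis, this point is reached by exactly one minimizing geodesic of each type. Call their initial directions $a(z)$ and $b(z)$. The map $z\mapsto(t(z),a(z),b(z))$ has closed graph and values in a compact set, so it is continuous. Moreover $a(\cdot)$ is injective, since $\kappa(a(z))=(z,t(z))$. By invariance of domain, $a(\cdot)$ is a homeomorphism onto a neighbourhood of $a$ in $\Sigma$. There $\sigma(a(z))=b(z)$, so $\sigma$ is continuous at $a$.

Now glue two copies of $D$ along $\Sigma$ by means of $\sigma$. The result is a topological sphere $S^n$. Exchanging the two copies defines a continuous involution $T$ with $S^n/T\cong M$. If $T$ has no fixed point, then $M$ is homotopy equivalent to $\mathbb RP^n$, as is every manifold doubly covered by a sphere ([14], Ch. IV).

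Assume that the fixed point set $F$ is non-empty, and identify it with its image in $M$. The quotient of a simply connected manifold by a finite group generated by elements with fixed points is simply connected ([1]). So $M$ is simply connected.

We compute its cohomology by the classical argument of Smith. Let $K$ be a field, and let $\mathcal A$ be the direct image on $M$ of the constant sheaf $K$ on $S^n$. As in Section 3, $H^*(M;\mathcal A)=H^*(S^n;K)$.

If $\operatorname{char}K\neq2$, averaging over $T$ makes $K$ a direct summand of $\mathcal A$. Hence $H^i(M;K)=0$ for $0<i<n$.

If $\operatorname{char}K=2$, the map $s\mapsto s+s\circ T$ gives an exact sequence

$$0\to K\to\mathcal A\to K_{M\setminus F}\to0,$$

where the last sheaf is extended by zero over $F$. So $H^i(M,F;K)$ injects into $H^{i+1}(M;K)$ for $0<i<n$. In the same range, $H^i(M,F;K)$ maps onto $H^i(M;K)$, because the inclusion $F\to M$ factors through $S^n$. The Betti numbers over $K$ therefore satisfy

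$$b_1\le b_2\le\dots\le b_{n-1}.$$

By Poincaré duality $b_{n-1}=b_1=0$, so they all vanish.

Thus $M$ is simply connected and has the homology of $S^n$ over every field. Hence it is homotopy equivalent to $S^n$.

*Proof of ii).* If $M$ were homotopy equivalent to an even-dimensional sphere, then $\operatorname{dTC}(M)=2$ by [8]. Theorem 1.4, applied to the energy, would give a pair of points joined by three minimizing geodesics. The conclusion now follows from i).

*Proof of iii).* On $\mathbb RP^n$ the round metric has the required property. On the unit sphere $S\subset\mathbb C^{m+1}$ we use a Berger metric. The cut loci of such metrics on $S^3$ were determined by Sakai ([19]); we give a direct argument for what we need.

Give $S\times\mathbb R$ the product of the round and Euclidean metrics. The map $(x,\theta)\mapsto e^{-i\theta}x$ is the quotient by a free, proper, isometric action of $\mathbb R$. Give its target $S$ the metric that makes it a Riemannian submersion. By horizontal lifting, the minimizing geodesics from $p$ to $q$ correspond bijectively to the shortest paths from $(p,0)$ to the fibre $\{(e^{i\theta}q,\theta):\theta\in\mathbb R\}$.

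Write the Hermitian product as $\langle q,p\rangle=\rho e^{i\phi}$, with $0\le\rho\le1$ and $|\phi|\le\pi$, and put $u=\theta+\phi$. The squared distance to be minimized is

$$H(u)=\ell(u)^2+(u-\phi)^2,\qquad \ell(u)=\arccos(\rho\cos u).$$

Since $\ell$ is even, we may assume $\phi\in[0,\pi]$. On $(0,\pi)$ we have

$$\frac{H'(u)}{2\sin u}=\rho\,\frac{\ell(u)}{\sin\ell(u)}+\frac{u-\phi}{\sin u}.$$

The first term is non-decreasing. The derivative of the second has numerator $\sin u-(u-\phi)\cos u$. This is affine in $\phi$ and positive for $\phi=0$ and $\phi=\pi$, so the second term is strictly increasing. Hence $H$ has exactly one minimum point $u_0$ on $[0,\pi]$.

For $u\in\mathbb R$, let $\bar u\in[0,\pi]$ be the distance from $u$ to $2\pi\mathbb Z$. Then $\ell(\bar u)=\ell(u)$ and $|\bar u-\phi|\le|u-\phi|$. So every global minimum point $u$ of $H$ satisfies $\bar u=u_0$ and $|u-\phi|=|u_0-\phi|$. There are at most two such points.

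Finally, $\ell(u_0)<\pi$. This is clear if $\rho<1$, while for $\rho=1$ one has $\ell(u_0)=u_0=\phi/2$. Each minimum point of $H$ therefore corresponds to exactly one shortest path in $S\times\mathbb R$. So $p$ and $q$ are joined by at most two minimizing geodesics. ∎
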